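\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fW}{\mathbf{W}}
\newcommand{\fG}{\mathbf{G}}
\newcommand{\fR}{\mathbf{R}}
\newcommand{\fB}{\mathbf{B}}
\newcommand{\fI}{\mathbf{I}}
\newcommand{\fe}{\mathbf{e}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fw}{\mathbf{w}}
\newcommand{\fx}{\mathbf{x}}

\title{A Short Proof of the Convergence Rate of the Expected\\
Eigenvector Empirical Spectral Distribution of Wigner Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

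\begin{document}
\maketitle

\begin{abstract}
Let $\fW_n$ be a real or complex Wigner matrix whose diagonal entries have
bounded variance. A theorem of Xia and Bai states that, if the off-diagonal
entries have a finite 10th moment, then the expected eigenvector empirical
spectral distribution (VESD) of $\fW_n$ along any deterministic unit vector
is within $O(n^{-1/2})$ of the semicircle law in Kolmogorov distance. We give
a short self-contained proof, which needs only a bounded 4th moment in place
of the 10th. It rests on the Schur complement formula and the Cauchy--Schwarz
inequality, and uses no truncation, no local law and no earlier result on the
eigenvalues. An example shows that the order $n^{-1/2}$ cannot be improved in
general. Under a bounded 8th moment off the diagonal, we also recover the rate
$O(n^{-1/4})$ in probability for the VESD itself.

\medskip\noindent
{\bf Keywords:} Wigner matrices, Eigenvectors, Spectral measure,
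Semicircle law, Kolmogorov distance
\end{abstract}

\section{Introduction and main result}\label{intro}

Consider a Hermitian matrix $\fW_n=n^{-1/2}(X_{ij})_{i,j=1}^n$ in which the
variables $X_{ij}$, $i\le j$, are independent and centered, with unit variance
off the diagonal. Denote its eigenvalues by $\lambda_1,\dots,\lambda_n$ and
corresponding orthonormal eigenvectors by $\fu_1,\dots,\fu_n$. Fix a
deterministic unit vector $\fx=(x_1,\dots,x_n)'\in\mathbb{C}^n$. The empirical
spectral distribution (ESD) and the eigenvector empirical spectral
distribution (VESD) are
\[
F^{W_n}(t):=\frac1n\sum_{i=1}^n \mathrm{I}(\lambda_i\le t),\qquad
H^{W_n}(t):=\sum_{i=1}^n|\fu_i^*\fx|^2\,\mathrm{I}(\lambda_i\le t).
\]
Under suitable moment conditions both converge to the semicircle law $F$,
which has density $(2\pi)^{-1}\sqrt{4-t^2}$ on $[-2,2]$.

The weights $|\fu_i^*\fx|^2$ measure how evenly $\fx$ is spread over the
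eigenvectors. Silverstein \cite{Sil} used them to compare the eigenvectors of
sample covariance matrices with Haar distributed ones, and Bai, Miao and Pan
\cite{BMP} studied the VESD for the same purpose. Limit theorems in the Wigner
case are due to Bai and Pan \cite{BP} and to Bao, Pan and Zhou \cite{BPZ}.

Rates for the ESD go back to Bai \cite{Bai93}; see also \cite[Chapter 8]{BS}.
G\"otze and Tikhomirov \cite{GT16,GT15} reached the order $n^{-1}$ for the
expected ESD of real Wigner matrices with $4+\epsilon$ bounded moments. For
the VESD of sample covariance matrices, rates were obtained by Xia, Qin and
Bai \cite{XQB} and improved by Xi, Yang and Yin \cite{XYY}. For Wigner
matrices the distances of interest are
\[
\Delta^H:=\sup_t|\E H^{W_n}(t)-F(t)|,\qquad
\Delta_p^H:=\sup_t|H^{W_n}(t)-F(t)|.
\]
When the entries have subexponential tails, the isotropic local law of Knowles
and Yin \cite{KY} leads to bounds of order $n^{-1/2+\epsilon}$. When all
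moments are finite and $\fx$ is a coordinate vector, Erd\H{o}s and Schr\"oder
\cite{ES} identified the fluctuations of $H^{W_n}(t)$, again by means of a
local law.

The main theorem of Xia and Bai \cite[Theorem 1]{XB} is that
$\Delta^H=O(n^{-1/2})$ for i.i.d.\ off-diagonal entries with a finite 10th
moment and i.i.d.\ diagonal entries with unit variance. Their proof truncates
and renormalizes the entries and expands a self-consistent equation to third
order. The resulting terms are controlled by high-moment concentration
estimates for the resolvent, the known rate for the expected ESD, and a tail
bound for the largest eigenvalue. We give a proof that needs none of these
steps, and it yields a more general statement.

\begin{thm}\label{thm1}
Assume that the $X_{ij}$, $i\le j$, are independent with mean zero, that
$\E X_{ii}^2\le M$, and that $\E|X_{ij}|^2=1$ and $\E|X_{ij}|^4\le M$ for
$i<j$. Then, for every $n$ and every deterministic unit vector $\fx$,
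\[
\Delta^H\le Cn^{-1/2},
\]
where $C$ depends only on $M$.
\end{thm}

A variance estimate then gives the rate in probability of
\cite[Theorem 2]{XB}.

\begin{thm}\label{thm2}
If, in addition to the assumptions of Theorem \ref{thm1}, $\E|X_{ij}|^8\le M$
for $i<j$, then $\E\Delta_p^H\le Cn^{-1/4}$, where $C$ depends only on $M$.
\end{thm}

\begin{rem}
The order in Theorem \ref{thm1} is best possible, as was expected in
\cite{XB}. Take bounded real i.i.d.\ entries above the diagonal with
$\mu:=\E X_{12}^3\ne0$, uniform random signs on the diagonal, and
$\fx=n^{-1/2}(1,\dots,1)'$. A product of three entries has mean zero unless
all three are the same variable, so
\[
\int t^3\,d(\E H^{W_n}-F)(t)=\E\,\fx^*\fW_n^3\fx=\mu(n-1)n^{-3/2}.
\]
Integration by parts bounds the modulus of the left side by
$2K^3\Delta^H+\E\|\fW_n\|^3\mathrm{I}(\|\fW_n\|>K)$ for any $K\ge2$. Here
$\|\fW_n\|=O(\sqrt n)$, and $P(\|\fW_n\|>K)$ is exponentially small in $n$ for
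a large fixed $K$ \cite[Corollary 2.3.6]{Tao}. Hence $\Delta^H\ge cn^{-1/2}$
for some $c>0$ and all large $n$.
\end{rem}

\begin{rem}
An almost sure rate $O(n^{-1/6})$ is stated in \cite[Theorem 3]{XB}. We do not
reprove it. Remark \ref{as} shows that it requires more than a finite variance
on the diagonal.
\end{rem}

Section \ref{strategy} reduces Theorem \ref{thm1} to one resolvent estimate,
which is proved in Section \ref{proof1}. Section \ref{proof2} proves Theorem
\ref{thm2}. Appendix I proves the two elementary lemmas needed for Theorem
\ref{thm1}. Appendix II records two classical inequalities needed only for
Theorem \ref{thm2}.

{\em Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms,
$\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and
$\|Y\|_p=(\E|Y|^p)^{1/p}$. The $k$th coordinate vector is $\fe_k$, and
$\fw_k=\fW_n\fe_k$. The symbol $\E_k$ denotes expectation over the $k$th row
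and column of $\fW_n$, with all other entries fixed. Always $z=u+iv$ with
$v>0$. Constants $C$ depend only on $M$ and may change from line to line.

\section{Proof Strategy}\label{strategy}

The Stieltjes transform of a distribution function $H$ is
$s_H(z)=\int(t-z)^{-1}dH(t)$. With $\fG=(G_{ij}):=(\fW_n-z\fI)^{-1}$, the
transforms of the ESD and the VESD are
\[
s_n=\frac1n\tr\fG\qquad\text{and}\qquad s_n^H=\fx^*\fG\fx .
\]
The transform $s$ of the semicircle law satisfies $s^2+zs+1=0$, $\Im s>0$ and
$|s|\le1$.

We return to distribution functions by integrating along a vertical line. The
next lemma is a form of Pleijel's formula \cite{Pl}, which was applied to
Wigner matrices in \cite{ES} at the suggestion of S.~Sodin. Appendix I
contains a proof.

\begin{lem}\label{smooth}
Let $H$ be a distribution function and $f=s_H-s$. For all $u\in\mathbb{R}$ and
$\eta>0$,
\[
|H(u)-F(u)|\le\int_\eta^\infty|f(u+iv)|\,dv+2\eta|f(u+i\eta)|+4\eta .
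\]
\end{lem}

Because of this lemma, the following rough estimate is enough.

\begin{prop}\label{main}
Under the assumptions of Theorem \ref{thm1}, there is $C_0=C_0(M)\ge2$ such
that, for all $z$ in $\cD:=\{u+iv:\ u\in\mathbb{R},\ v\ge C_0n^{-1/2}\}$,
\[
|\E s_n^H(z)-s(z)|\le C\psi(v),\qquad
\psi(v):=\frac1{nv^2}+\frac1{(1+v)\sqrt{nv}} .
\]
\end{prop}

Indeed, for $\eta=C_0n^{-1/2}$ we have $\psi(\eta)\le1$ and
$\int_\eta^\infty\psi(v)\,dv\le(1+\pi)n^{-1/2}$. Lemma \ref{smooth} with
$H=\E H^{W_n}$ therefore gives Theorem \ref{thm1}.

\begin{rem}
The proposition comes from one cancellation. By the Schur complement formula,
the $k$th coordinate $y_k$ of $\fG\fx$ solves an equation
\[
(1-p_k-r_k)\,y_k=b_k .
\]
As functions of the $k$th row, $b_k$ is affine, $p_k$ is a quadratic form
without diagonal terms, and $r_k$ collects the diagonal terms. We can afford
to treat $r_k$ as an error, but doing so with $p_k$ would cost a factor
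$\log n$. We therefore multiply the equation by $1+p_k$. On the left, the term
$p_k$ becomes $p_k^2$. On the right, the expectation does not change, since
$p_k$ is orthogonal to every affine function.

Steps 1 and 2 below use known devices: the splitting into $p_k$ and $r_k$, the
division by $z+s_n+s$, and the replacement of $s_n$ by its analogue for a
minor all appear in \cite{GT16,GT15}. The simplification comes from the
cancellation above and from a direct bound on $\E|z+s_n|^{-4}$.
\end{rem}

\section{Proof of Theorem \ref{thm1}}\label{proof1}

It remains to prove Proposition \ref{main}. Fix $z\in\cD$ and put
$\delta:=1/(nv^2)\le C_0^{-2}$. The constants $C$ in this section do not
depend on $C_0\ge2$, so we may make $C\delta$ and $C\sqrt\delta$ small by
enlarging $C_0$.

\medskip\noindent{\bf Step 1. Removing one row.}
Delete the $k$th row and column of $\fW_n-z\fI$, invert, and put back a zero
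row and column. Call the result $\fR_k$. The Schur complement formula reads
\begin{equation}\label{schur}
\fG=\fR_k+G_{kk}(\fe_k-\fR_k\fw_k)(\fe_k^*-\fw_k^*\fR_k),\qquad
\frac1{G_{kk}}=\frac{X_{kk}}{\sqrt n}-z-\fw_k^*\fR_k\fw_k .
\end{equation}
Both $\fB=\fG$ and $\fB=\fR_k$ satisfy
\begin{equation}\label{ward}
\|\fB\|\le\frac1v,\qquad \fB^*\fB=\fB\fB^*=\frac{\fB-\fB^*}{2iv}.
\end{equation}
Since $\fG-\fR_k$ has rank one,
\begin{equation}\label{rank}
|\tr(\fG-\fR_k)|\le\|\fG-\fR_k\|_{\HS}=\|\fG-\fR_k\|\le 2/v .
\end{equation}
Define
\[
a:=z+s_n,\qquad a_k:=z+\frac1n\tr\fR_k,\qquad
g:=-\frac1a,\qquad g_k:=-\frac1{a_k}.
\]
From $\Im a_k\ge v$ and $\Im g_k=|g_k|^2\Im a_k$ we get
\begin{equation}\label{img}
v|g_k|^2\le\Im g_k\le|g_k|\le1/v,
\end{equation}
and likewise for $g$. By \eqref{rank}, $|a-a_k|\le2\delta v$. Consequently
\begin{equation}\label{ratio}
\frac{a}{a_k},\quad\frac{a+s}{a_k+s},\quad\frac{\Im a}{\Im a_k}
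\quad\text{all lie within $2\delta\le\tfrac12$ of $1$.}
\end{equation}
In particular, we may interchange $|g|$ with $|g_k|$, and $\Im g$ with
$\Im g_k$, at the cost of a constant factor.

The second identity in \eqref{schur} can be written as
\begin{equation}\label{Gkk}
(1-\ep_k)G_{kk}=g_k,\qquad \ep_k:=p_k+r_k,
\end{equation}
where, with all summation indices different from $k$,
\[
p_k:=\frac{g_k}{n}\sum_{i\ne j}(\fR_k)_{ij}\bar X_{ik}X_{jk},\qquad
r_k:=\frac{g_k}{n}\sum_{j}(\fR_k)_{jj}\big(|X_{jk}|^2-1\big)
-\frac{g_kX_{kk}}{\sqrt n}.
\]
Neither $\fR_k$ nor $g_k$ depends on the $k$th row, so $\E_k\ep_k=0$. Applying
Lemma \ref{four} to $p_k$, and adding variances for $r_k$, we find
\begin{equation}\label{pr}
(\E_k|p_k|^4)^{1/2}\le\frac{C|g_k|^2}{n^2}\|\fR_k\|_{\HS}^2,\qquad
\E_k|r_k|^2\le\frac{C|g_k|^2}{n}\Big(1+\frac1n\sum_j|(\fR_k)_{jj}|^2\Big).
\end{equation}
By \eqref{ward}, $1+n^{-1}\|\fR_k\|_{\HS}^2=\Im a_k/v$. Therefore
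\begin{equation}\label{eps}
(\E_k|p_k|^4)^{1/2}+\E_k|\ep_k|^2\le\frac{C\,\Im g_k}{nv}\le C\delta .
\end{equation}

\medskip\noindent{\bf Step 2. The scalar $g$.}
We show that
\begin{equation}\label{g}
\E|g|^4\le4\qquad\text{and}\qquad|\E g_k-s|\le C\delta .
\end{equation}
Using \eqref{Gkk} twice gives $G_{kk}-g=g_k\ep_k+\theta_k$, where
$\theta_k:=\ep_k^2G_{kk}+g_k-g$. We have $|G_{kk}|\le1/v$ and
$|g_k-g|=|gg_k||a-a_k|\le4\delta v|g_k|^2$. Thus \eqref{img} and \eqref{eps}
yield
\[
\E_k|g_k\ep_k|\le C\,\Im g_k,\qquad \E_k|\theta_k|\le C\delta\,\Im g_k .
\]
Let $\phi(a)$ be either $1/(|a|^2\Im a)$ or $1/(a+s)$. By \eqref{ratio},
$|\phi(a)-\phi(a_k)|\le C\delta|\phi(a_k)|$, and $|\phi(a_k)|\le C|\phi(a)|$.
Since $\E_k[\phi(a_k)g_k\ep_k]=0$,
\[
\big|\E[\phi(a)(G_{kk}-g)]\big|
=\big|\E[(\phi(a)-\phi(a_k))g_k\ep_k+\phi(a)\theta_k]\big|
\le C\delta\,\E[|\phi(a_k)|\,\Im g_k].
\]
Averaging over $k$, we obtain
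\begin{equation}\label{weight}
\big|\E[\phi(a)(s_n-g)]\big|\le C\delta\,\E[|\phi(a)|\,\Im g].
\end{equation}

For the first choice of $\phi$ we have $\phi(a)\Im g=|g|^4$ and
$\phi(a)\Im s_n\le|g|^2$. Taking imaginary parts in \eqref{weight} gives
$\E|g|^4-\E|g|^2\le C\delta\,\E|g|^4$. For large $C_0$ it follows that
$\E|g|^4\le2\E|g|^2\le2(\E|g|^4)^{1/2}$, which is the first claim.

For the second choice, $|\phi(a)|\Im g\le|g|^2$. The equation $s^2+zs+1=0$
gives
\[
a(s_n-g)=(s_n-s)(a+s),\qquad a(s-g)=(s_n-s)s,
\]
so that $s-g=s\,\phi(a)(s_n-g)$. By \eqref{weight},
$|s-\E g|\le C\delta\,\E|g|^2\le C\delta$. As $|g_k-g|\le2\delta|g|$, the
second claim follows.

\medskip\noindent{\bf Step 3. The cancellation.}
Put
\[
y_k:=\fe_k^*\fG\fx,\qquad b_k:=g_k(x_k-\fw_k^*\fR_k\fx),\qquad
\rho_k:=|p_k|^2+|r_k| .
\]
By \eqref{schur} and \eqref{Gkk}, $(1-\ep_k)y_k=b_k$. If $i\ne j$, then
$\E[\bar X_{ik}X_{jk}\bar X_{lk}]=0$ for every $l$, because one of the indices
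$i,j$ occurs only once. Hence $\E_k[p_kb_k]=0$, and
\begin{equation}\label{cancel}
\E_k[(1+p_k)b_k]=x_kg_k .
\end{equation}
On the other hand,
\begin{equation}\label{point}
|y_k-(1+p_k)b_k|\le2\rho_k(|y_k|+|b_k|).
\end{equation}
This is clear if $|p_k|>1$. If $|p_k|\le1$, it follows from the identity
$y_k-(1+p_k)b_k=\big(p_k^2+(1+p_k)r_k\big)y_k$.

We next compare $b_k$ with $y_k$. Considering the cases $|\ep_k|\le1$ and
$|\ep_k|>1$, we see that $|b_k|^2\le4|y_k|^2+|\ep_k||b_k|^2$. Since $b_k$ is
affine in the $k$th row, Lemma \ref{four} gives
$(\E_k|b_k|^4)^{1/2}\le C\E_k|b_k|^2$. By Cauchy--Schwarz and \eqref{eps},
\[
\E_k|b_k|^2\le4\E_k|y_k|^2+C\sqrt\delta\,\E_k|b_k|^2 .
\]
So $\|b_k\|_2\le3\|y_k\|_2$ for large $C_0$. Together with \eqref{cancel} and
\eqref{point}, this shows that
\[
|\E y_k-x_k\E g_k|\le8\|\rho_k\|_2\|y_k\|_2 .
\]
Now $s_n^H=\sum_k\bar x_ky_k$, and $\sum_k|y_k|^2=\Im s_n^H/v$ by
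\eqref{ward}. Summing over $k$ with Cauchy--Schwarz and using \eqref{g}, we
arrive at
\begin{equation}\label{almost}
|\E s_n^H-s|\le C\delta+8\max_k\|\rho_k\|_2\,\big(|\E s_n^H|/v\big)^{1/2}.
\end{equation}

\medskip\noindent{\bf Step 4. The size of $\rho_k$.}
By \eqref{eps}, $\E|p_k|^4\le C\E|g|^2/(nv)^2\le C\E|g|^2/n$. By \eqref{rank},
$n^{-1}\sum_j|(\fR_k)_{jj}|^2\le2n^{-1}\sum_j|G_{jj}|^2+8\delta$, so
\eqref{pr} gives
\[
\E|r_k|^2\le\frac Cn\Big(\E|g|^2+\max_j\E|g_jG_{jj}|^2\Big).
\]
From \eqref{Gkk} we have $|G_{jj}|\le|g_j|+|\ep_j|/v$, and then
$\E_j|G_{jj}|^2\le2|g_j|^2+C|g_j|/(nv^3)$ by \eqref{eps}. Altogether,
\[
\E\rho_k^2\le\frac Cn\,\E\Big(|g|^2+|g|^4+\frac{|g|^3}{nv^3}\Big)
\le\frac{C}{n(1+v)^2}+\frac{C}{n^2v^3}\le Cv\,\psi(v)^2 .
\]
The middle inequality uses $\E|g|^4\le4$ when $v\le1$, and $|g|\le1/v$ when
$v>1$. Thus \eqref{almost} becomes
\[
|\E s_n^H-s|\le C\psi(v)\big(1+|\E s_n^H|^{1/2}\big).
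\]
Since $\psi(v)\le1$ and $|s|\le1$, this forces $|\E s_n^H|\le C$, and hence
$|\E s_n^H-s|\le C\psi(v)$. This proves Proposition \ref{main} and Theorem
\ref{thm1}. \qed

\section{Proof of Theorem \ref{thm2}}\label{proof2}

We may assume that $n$ is large. Let $v\ge\frac12n^{-1/4}$, so that $z\in\cD$
and $\sqrt\delta\le4v$. The variable $h_k:=\fx^*\fR_k\fx+|x_k|^2g_k$ does not
depend on the $k$th row. Lemma \ref{classical}(a), applied to the independent
vectors $(X_{jk})_{j\le k}$, gives
\[
\E|s_n^H-\E s_n^H|^2\le V:=\sum_k\E|s_n^H-h_k|^2<\infty .
\]
Put $\ell_k:=\fw_k^*\fR_k\fx$, $\ell_k':=\fx^*\fR_k\fw_k$ and
$t_k:=\Im(\fx^*\fR_k\fx)\in[0,1/v]$. By \eqref{schur} and \eqref{Gkk},
\[
s_n^H-h_k=G_{kk}\big(|x_k|^2\ep_k-\bar x_k\ell_k-x_k\ell_k'\big)
+G_{kk}\ell_k\ell_k' .
\]
Lemma \ref{classical}(b) and \eqref{ward} give
$\E_k|\ell_k|^8+\E_k|\ell_k'|^8\le C(t_k/(nv))^4$. In the first term we use
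$|G_{kk}|\le1/v$. In the second we use $|G_{kk}|^2\le4|g_k|^2+2|\ep_k|/v^2$,
which follows from \eqref{Gkk} if $|\ep_k|\le\frac12$ and from
$|G_{kk}|\le1/v$ otherwise. By \eqref{eps} and Cauchy--Schwarz,
\begin{align*}
\E_k|s_n^H-h_k|^2
&\le C|x_k|^2\,\frac{|g_k|+t_k}{nv^3}
+C\Big(|g_k|^2+\frac{\sqrt\delta}{v^2}\Big)\frac{t_k^2}{n^2v^2}\\
&\le\frac{C}{nv^3}\Big(|x_k|^2+\frac1n\Big)\big(1+|g_k|^4+t_k^2\big).
\end{align*}
Moreover $t_k\le\Im h_k$, so $\E t_k^2\le3(|\E s_n^H|^2+2V)\le C(1+V)$.
Summing over $k$ gives $V\le C(1+V)/(nv^3)$. Since $nv^3\ge n^{1/4}/8$ is
large, $V\le C/(nv^3)$. With Proposition \ref{main}, this yields
\[
\E|s_n^H-s|^2\le\frac{C}{nv^3},\qquad v\ge\tfrac12n^{-1/4}.
\]

Now let $v\ge\eta:=n^{-1/4}$ and $T(v):=\sup_{|u|\le2}|(s_n^H-s)(u+iv)|$. The
value of $|s_n^H-s|^2$ at $u+iv$ is at most its mean over the disc of radius
$v/2$ about that point. For $|u|\le2$ these discs lie in the rectangle
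$[-2-\frac v2,2+\frac v2]\times[\frac v2,\frac{3v}2]$. Hence
$\E T(v)^2\le C(1+v)/(nv^4)$. By monotonicity, the supremum defining
$\Delta_p^H$ may be restricted to $[-2,2]$. Lemma \ref{smooth} now gives
\[
\E\Delta_p^H\le\int_\eta^\infty\E T(v)\,dv+2\eta\,\E T(\eta)+4\eta
\le\frac{C}{\sqrt n\,\eta}+4\eta\le Cn^{-1/4},
\]
as required. \qed

\begin{rem}\label{as}
The assumptions of Theorem \ref{thm2} do not imply that
$\Delta_p^H=O(n^{-1/6})$ almost surely. Build all the $\fW_n$ from one
infinite array. Let the diagonal entries be i.i.d.\ and symmetric with
$\E X_{11}^2=1$ and $\E|X_{11}|^3=\infty$, and take $\fx=\fe_n$. By
\eqref{schur}, $Z_n:=1/s_n^H(i)-1/s(i)$ equals $X_{nn}/\sqrt n$ plus a function
of the other entries of $\fW_n$. By symmetry, for every $K>0$,
\[
P\big(|Z_n|>Kn^{-1/6}\,\big|\,\fW_{n-1}\big)
\ge\tfrac12P\big(|X_{11}|>Kn^{1/3}\big).
\]
The right side is not summable, so $\limsup n^{1/6}|Z_n|=\infty$ almost surely
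by the conditional Borel--Cantelli lemma. Integration by parts gives
$|s_n^H(i)-s(i)|\le\pi\Delta_p^H$. Hence $\limsup n^{1/6}\Delta_p^H=\infty$
almost surely.
\end{rem}

\section{Appendix I}

Both lemmas treated here are standard. We include their proofs so that the
proof of Theorem \ref{thm1} is self-contained.

\begin{proof}[Proof of Lemma \ref{smooth}]
For $t\in\mathbb{R}$, define $\alpha\in(0,\pi/2]$ by $\cot\alpha=|t-u|/\eta$.
Let $\sigma=1$ if $t>u$ and $\sigma=-1$ otherwise. Then
\[
\int_\eta^\infty\Re\frac1{t-u-iv}\,dv=\sigma\Big(\frac\pi2-\alpha\Big),\qquad
\frac{\eta}{t-u-i\eta}=\sigma\sin\alpha\cos\alpha+i\sin^2\alpha .
\]
Since $0\le\alpha-\sin\alpha\cos\alpha=2\int_0^\alpha\sin^2\beta\,d\beta
\le\pi\sin^2\alpha$, it follows that
\[
\Big|\mathrm{I}(t\le u)-\frac12+\frac1\pi\int_\eta^\infty\Re\frac1{t-u-iv}\,dv
+\frac1\pi\Re\frac{\eta}{t-u-i\eta}\Big|\le\Im\frac{\eta}{t-u-i\eta}.
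\]
Integrate against $dH(t)$. Fubini's theorem applies, because the integral in
$v$ of the absolute value is at most $\pi/2$. We get
\[
\Big|H(u)-\frac12+\frac1\pi\int_\eta^\infty\Re s_H(u+iv)\,dv\Big|
\le2\eta|s_H(u+i\eta)| .
\]
Combine this with the same inequality for $F$, and use $|s|\le1$ and
$|s_H|\le|f|+1$.
\end{proof}

\begin{lem}\label{four}
Let $Y_1,\dots,Y_N$ be independent centered complex random variables with
$\E|Y_j|^4\le M$. For all complex numbers $c_0,c_j,c_{ij}$,
\[
\Big\|c_0+\sum_{j}c_jY_j\Big\|_4^2\le|c_0|^2+4\sqrt M\sum_j|c_j|^2,\qquad
\Big\|\sum_{i\ne j}c_{ij}\bar Y_iY_j\Big\|_4^2\le32M\sum_{i\ne j}|c_{ij}|^2 .
\]
\end{lem}

\begin{proof}
Squaring $|S+D|^2=|S|^2+2\Re(\bar SD)+|D|^2$ gives
\[
|S+D|^4\le|S|^4+4|S|^2\Re(\bar SD)+8|S|^2|D|^2+3|D|^4 .
\]
So $\|S+D\|_4^2\le\|S\|_4^2+4\|D\|_4^2$ whenever $\E(D\mid S)=0$. Adding one
term at a time proves the first inequality. Adding the terms
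$D_j=Y_j\sum_{i<j}c_{ij}\bar Y_i$ one at a time, and bounding $\|D_j\|_4$ by
the first inequality, gives
$\|\sum_{i<j}c_{ij}\bar Y_iY_j\|_4^2\le16M\sum_{i<j}|c_{ij}|^2$. The sum over
$i>j$ is bounded in the same way, and the triangle inequality finishes the
proof.
\end{proof}

\section{Appendix II}

\begin{lem}\label{classical}
{\rm (a)} {\rm (Efron--Stein; \cite[Theorem 3.1]{BLM}.)} Let $h,h_1,\dots,h_n$
be square integrable functions of independent random vectors
$\xi_1,\dots,\xi_n$, where $h_k$ does not depend on $\xi_k$. Then
$\E|h-\E h|^2\le\sum_k\E|h-h_k|^2$.

{\rm (b)} {\rm (Marcinkiewicz--Zygmund \cite[Section 10.3]{CT}, combined with
Minkowski's inequality.)} For independent centered complex random variables
$Y_j$, one has $\|\sum_jY_j\|_8^2\le K\sum_j\|Y_j\|_8^2$ with an absolute
constant $K$.
\end{lem}

\end{document}
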